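\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,algorithm,algorithmic,enumerate}
\usepackage[sort&compress]{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Copies of $\ell_p^k$ in subspaces of $L_p$\\ with extremal Euclidean distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$-dimensional subspaces of $L_p$, $1<p<2$, whose distance from Euclidean space has the largest possible order $n^{1/p-1/2}$. Johnson and Schechtman asked in 1982 whether such a subspace must contain a good copy of $\ell_p^k$ with $k$ proportional to $n$. We answer this in the negative for every $p\in(1,2)$ and find the correct exponent. A well complemented copy with $k\ge cn^{p/(3p-2)}$ always exists. The exponent cannot be increased, even if the distance is within a factor $1-o(1)$ of the maximum. The copy is built from residuals of ridge regression in Lewis's scalar product. We also derive a consequence for the hardest sequences of signals in semi-online regression.
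\end{abstract}

\section{Introduction}

This paper is about the finite-dimensional subspaces of $L_p$ that are farthest from Euclidean. Scalars are real, and $1<p<2$ unless we say otherwise. The Banach--Mazur distance $d(X,Y)$ is the least value of $\|U\|\|U^{-1}\|$ over all isomorphisms $U:X\to Y$. \citet{Lewis1978} proved that $d(X,\ell_2^n)\le n^{1/p-1/2}$ for every $n$-dimensional $X\subset L_p$. Equality holds for $\ell_p^n$. For $0<\alpha\le1$ we call $X$ \emph{$\alpha$-extremal} if
\begin{equation}\label{eq:extremal}
d(X,\ell_2^n)\ge\alpha\, n^{1/p-1/2}.
\end{equation}

\citet{JS1982} asked whether \eqref{eq:extremal} is always explained by a large copy of $\ell_p^k$. Does an $\alpha$-extremal space have a subspace $F$ with $d(F,\ell_p^k)\le K$ and $k\ge cn$, where $c>0$ and $K$ depend only on $p$ and $\alpha$? They proved that it does for $p=1$. \citet{STV2003} record the case $1<p<2$ as open. They find $\ell_p^k$, with $k$ almost proportional to $n$, as a quotient of a subspace of $X$.

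We show that the answer is negative for all $1<p<2$. The dimension that can be guaranteed is
\begin{equation}\label{eq:answer}
k=n^{\frac{p}{3p-2}+o(1)}.
\end{equation}
For example, the exponent is $3/5$ when $p=3/2$.

Our starting point is an idea from on-line learning. \citet{ZCK2010} predict outcomes from signals in $L_p$ which are given in advance. They put Lewis's scalar product on the span of these signals and run a regularized least squares method in it. The price depends on the number of signals and not on the ambient space. We apply this device to many small groups of vectors of $X$, each group with its own scalar product. Every group is fitted to Gaussian noise, and the residuals give one basis vector of a copy of $\ell_p^k$. The size of the groups is subject to two opposite constraints, whose balance is \eqref{eq:answer}. We then construct a space in which every copy of $\ell_p^k$, however it is found, is subject to the same two constraints.

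Section~\ref{sec:norms} contains the estimates obtained from Lewis's scalar product. Section~\ref{sec:bounds} describes the algorithm and states the two main theorems. Their consequences are in Section~\ref{sec:applications}. Earlier work and the remaining questions are discussed in Section~\ref{sec:discussion}. The longer proofs are collected in the Appendix.

\section{Euclidean norms on a span of signals}\label{sec:norms}

We write $L_p=L_p(\mu)$ for an arbitrary measure $\mu$, and $[n]=\{1,\ldots,n\}$. Put
\begin{equation*}
q=\frac p{p-1},\qquad \rho=\frac1p-\frac12=\frac12-\frac1q,\qquad \kappa=\frac q{q+2}=\frac p{3p-2}.
\end{equation*}
We often use the relations $2\rho=(2-p)/p$, $1-\kappa=2\kappa/q$ and $\kappa>1/2$, and the inequalities $\|b\|_2\le\|b\|_p\le k^\rho\|b\|_2$ for $b\in\R^k$.

We need Lewis's theorem in the form of a change of density \citep[see also][]{JS2001}.

\begin{theorem*}[\citealp{Lewis1978}]
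Let $E$ be an $n$-dimensional subspace of $L_p(\mu)$. There is a probability measure $d\nu=w\,d\mu$ such that $x\mapsto\widetilde x=xw^{-1/p}$ maps $E$ isometrically into $L_p(\nu)$, and the image has a basis $\varphi_1,\ldots,\varphi_n$ which is orthonormal in $L_2(\nu)$ and satisfies $\sum_i\varphi_i^2=n$ almost everywhere.
\end{theorem*}

We call $\langle x,y\rangle_E=\int\widetilde x\,\widetilde y\,d\nu$ the \emph{Lewis scalar product} of $E$ and denote its norm by $|x|_E$. We have $\|\widetilde x\|_\infty\le\sqrt n\,|x|_E$ and $|x|_E^2\le\|\widetilde x\|_\infty^{2-p}\|x\|_p^p$. Since $\nu$ is a probability measure, it follows that
\begin{equation}\label{eq:lewis}
\|x\|_p\le|x|_E\le n^\rho\|x\|_p,\qquad \|\widetilde x\|_\infty\le n^{1/p}\|x\|_p,\qquad x\in E.
\end{equation}

The first lemma says that an extremal space contains many vectors with disjoint peaks. Statements of this kind go back to \citet{JS1982}. We include a proof for completeness.

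\begin{lemma}\label{lem:peaks}
Let $X\subset L_p$ be $\alpha$-extremal of dimension $n$, and let $\beta=(\alpha^2/8)^{1/p}$. There are unit vectors $x_1,\ldots,x_N\in X$ and disjoint sets $A_1,\ldots,A_N$ such that $\|x_i\one_{A_i}\|_p\ge\beta$ for all $i$ and $N\ge c_0n$, where $c_0=c_0(p,\alpha)>0$.
\end{lemma}
\begin{proof}
The change of density preserves the numbers $\|x\one_A\|_p$, so we may assume that $\mu=\nu$ and $\widetilde x=x$ on $X$. Define $\gamma$ and $\lambda$ by $\gamma^{2\rho}=\alpha^2/4$ and $\lambda^{2-p}=\alpha^2/8$, and put $c_0=\gamma\lambda^p$. Suppose that at most $c_0n$ pairs $(x_i,A_i)$ have been found, each with $\nu(A_i)\le1/(\lambda^pn)$. We show that one more can be added.

The union $A$ of these sets has measure at most $\gamma$. Define a Euclidean norm on $X$ by
\begin{equation*}
h(x)^2=\int_{A^c}x^2\,d\nu+\gamma^{2\rho}\int_Ax^2\,d\nu .
\end{equation*}
H\"older's inequality gives $\|x\|_p\le\sqrt2\,h(x)$. By \eqref{eq:extremal} some $x\in X$ has $\|x\|_p=1$ and $\sqrt2\,h(x)\ge\alpha n^\rho$. By \eqref{eq:lewis},
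\begin{equation*}
\int_{A^c}x^2\,d\nu\ge\Bigl(\frac{\alpha^2}2-\gamma^{2\rho}\Bigr)n^{2\rho}=\frac{\alpha^2}4n^{2\rho}.
\end{equation*}
The points where $|x|\le\lambda n^{1/p}$ contribute at most $\lambda^{2-p}n^{2\rho}$, which is half of this amount. Hence $\int_{A'}x^2\,d\nu\ge\alpha^2n^{2\rho}/8$ for $A'=\{|x|>\lambda n^{1/p}\}\setminus A$. By \eqref{eq:lewis} we have $x^2\le n^{2\rho}|x|^p$, and so $\|x\one_{A'}\|_p\ge\beta$. Markov's inequality gives $\nu(A')\le1/(\lambda^pn)$.
\end{proof}

Now take $s$ of these vectors, say $x_1,\ldots,x_s$, and regard them as signals. Following \citet{ZCK2010}, let $E$ be their span and form the matrix $\widetilde K=(\langle x_i,x_j\rangle_E)_{i,j\le s}$. Put
\begin{equation}\label{eq:ridge}
a=\frac{4s^{2\rho}}{\beta^2},\qquad P=a(aI+\widetilde K)^{-1},\qquad ug=s^{-1/p}\sum_{i=1}^s(Pg)_i\,x_i\quad(g\in\R^s).
\end{equation}
Here $Pg=g-\widetilde K(aI+\widetilde K)^{-1}g$ is the vector of residuals of kernel ridge regression with outcomes $g$. For any operator $u:\ell_2^s\to L_p$ we define its square function by $S(u)=\bigl(\sum_i(ue_i)^2\bigr)^{1/2}$.

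\begin{lemma}\label{lem:ridge}
Let $B=A_1\cup\cdots\cup A_s$ and let $g$ be a standard Gaussian vector in $\R^s$. The operator $u:\ell_2^s\to L_p$ from \eqref{eq:ridge} satisfies
\begin{equation*}
\|S(u)\|_p\le1,\qquad\|u\|\le\frac1{\beta\sqrt s},\qquad\E\|(ug)\one_B\|_p\ge\frac\beta3.
\end{equation*}
\end{lemma}
\begin{proof}
Since $0\le P\le I$, we have pointwise
\begin{equation*}
S(u)\le s^{-1/p}\Bigl(\sum_ix_i^2\Bigr)^{1/2}\le s^{-1/p}\Bigl(\sum_i|x_i|^p\Bigr)^{1/p}.
\end{equation*}
This gives the first bound. The second follows from \eqref{eq:lewis} and the inequality $a^2t/(a+t)^2\le a/4$ for $t\ge0$:
\begin{equation*}
\|ug\|_p^2\le|ug|_E^2=s^{-2/p}g'P\widetilde KPg\le s^{-2/p}\,\frac a4\,\|g\|_2^2=\frac{\|g\|_2^2}{\beta^2s}.
\end{equation*}

For the third bound choose unit functionals $f_i\in L_q$, supported on $A_i$, with $f_i(x_i)\ge\beta$. Let $W=(f_i(x_j))_{i,j}$. The sets $A_i$ are disjoint, so every column of $W$ has $p$-norm at most $1$. Hence the Hilbert--Schmidt norm satisfies $\|W\|_{\mathrm{HS}}\le\sqrt s$. As $\dim E\le s$, inequality \eqref{eq:lewis} gives
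\begin{equation*}
\|I-P\|_{\mathrm{HS}}^2\le\tr(I-P)\le\frac{\tr\widetilde K}a\le\frac{s^{1+2\rho}}a=\frac{\beta^2s}4.
\end{equation*}
Therefore $\tr(WP)\ge\beta s-\beta s/2$. The random functional $f=s^{-1/q}\sum_i\sign(g_i)f_i$ has norm $1$ and is supported on $B$. Its mean value on $ug$ is
\begin{equation*}
\E f(ug)=\frac1s\sum_i\E\bigl[\sign(g_i)(WPg)_i\bigr]=\sqrt{\frac2\pi}\,\frac{\tr(WP)}s\ge\frac\beta3.\qedhere
\end{equation*}
\end{proof}

The small norm of $u$ allows many independent vectors of this form to satisfy an upper $\ell_p$ estimate together. The next lemma is a variant of the inequality of \citet{Chevet1978} for vectors with different covariances. It is proved in the Appendix.

\begin{lemma}\label{lem:gauss}
Let $u_1,\ldots,u_k:\ell_2^s\to L_p$ satisfy $\|S(u_l)\|_p\le\theta$ and $\|u_l\|\le\sigma$. Let $g_1,\ldots,g_k$ be independent standard Gaussian vectors. With probability at least $9/10$,
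\begin{equation*}
\Bigl\|\sum_{l=1}^kb_l\,u_lg_l\Bigr\|_p\le\bigl(2\theta+C_p\,\sigma k^{1/q}\bigr)\|b\|_p\qquad\text{for all }b\in\R^k,
\end{equation*}
where $C_p$ depends only on $p$.
\end{lemma}

\section{Bounds for the dimension of a copy of $\ell_p^k$}\label{sec:bounds}

Lemma~\ref{lem:peaks} supplies about $n/s$ groups of size $s$. Lemmas~\ref{lem:ridge} and~\ref{lem:gauss} allow us to use about $s^{q/2}$ of them. Both numbers equal $n^\kappa$ when $s=n^{1-\kappa}$. This leads to Algorithm~\ref{alg:copy}. Its constant $c_2=c_2(p,\alpha)$ is specified in the Appendix, where we also check that Step 3 is possible.

\begin{algorithm}[h]
\caption{Finding $\ell_p^k$ in an $\alpha$-extremal space $X$ of large dimension $n$.}
\label{alg:copy}
\begin{algorithmic}
\STATE \textbf{Step 1.} Take the pairs $(x_i,A_i)$ from Lemma~\ref{lem:peaks}. Divide them into $m=\lfloor N/s\rfloor$ groups of size $s=\lceil n^{1-\kappa}\rceil$, discarding the remainder. Let $B_l$ be the union of the sets in group $l$.
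\STATE \textbf{Step 2.} For each group compute the Lewis scalar product of its span and the operator $u_l$ given by \eqref{eq:ridge}.
\STATE \textbf{Step 3.} Select $k=\lfloor c_2n^\kappa\rfloor$ groups, renumbered $1,\ldots,k$, such that
\begin{equation}\label{eq:select}
\|S(u_l)\one_{B\setminus B_l}\|_p^p\le 4k/m\quad\text{for all }l\le k,\qquad\text{where }B=B_1\cup\cdots\cup B_k.
\end{equation}
\FOR{$l=1,\ldots,k$}
\STATE Draw a new standard Gaussian vector $g_l\in\R^s$ and output $z_l=u_lg_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
Let $1<p<2$ and $0<\alpha\le1$. There is $c=c(p,\alpha)>0$ such that every $\alpha$-extremal $X\subset L_p$ of dimension $n$ has a subspace $F$ of dimension
\begin{equation*}
k\ge c\,n^{p/(3p-2)}
\end{equation*}
with $d(F,\ell_p^k)\le200\alpha^{-2/p}$. Moreover, $F$ is the range of a projection on $L_p$ of norm at most $200\alpha^{-2/p}$.
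\end{theorem}

For large $n$ the span of the output of Algorithm~\ref{alg:copy} has these properties with probability at least $3/4$. Our second theorem shows that no method achieves a larger exponent. Since $\kappa<1$, it answers the question of Johnson and Schechtman.

\begin{theorem}\label{thm:upper}
Let $1<p<2$ and $0<\varepsilon<1$. There is $\delta=\delta(p,\varepsilon)>0$ such that for every sufficiently large $n$ some $n$-dimensional $X\subset L_p$ has the following properties.
\begin{enumerate}[(i)]
\item $X$ has a basis $e_1,\ldots,e_n$ with $\|e_j\|\le1+n^{-\delta}$ and $\|\sum_jb_je_j\|\ge\|b\|_p$ for all $b\in\R^n$. Consequently,
\begin{equation*}
d(X,\ell_2^n)\ge(1-n^{-\delta})\,n^{1/p-1/2}.
\end{equation*}
\item Every subspace $F\subset X$ of dimension $k\ge n^{p/(3p-2)+\varepsilon}$ satisfies $d(F,\ell_p^k)>n^\delta$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix. The example rests on a decomposition of the identity matrix, for which we need a definition.

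\begin{definition}
For $\Lambda\ge1$, a matrix $M$ belongs to the class $\M(\Lambda)$ if $M_{ij}=\E\,\psi_i\xi_j$ for some random variables on a finite probability space with
\begin{equation*}
\|\psi_i\|_q\le1,\qquad\|\xi_j\|_p\le1,\qquad\|\xi_j\|_\infty\le\Lambda.
\end{equation*}
\end{definition}

\begin{lemma}\label{lem:identity}
Let $1<p<2$ and $0<\eta<1$. There is $\delta_0>0$ such that for all sufficiently large $n$ the $n\times n$ identity matrix can be written as
\begin{equation*}
I_n=L+n^{-\delta_0}M,\qquad\rank L\le n^\eta,\qquad M\in\M(n^\eta).
\end{equation*}
\end{lemma}

\begin{remark}
The lemma fails for $p=2$. In that case $M$ has trace norm at most $n$, while $I_n-L$ has trace norm at least $n-\rank L$. For $p<2$ we use the fact that the best constant predictions of a random variable under the square loss and under the $p$-th power loss can have opposite signs.
\end{remark}

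The example works as follows. The norm of $X$ is the $p$-norm on $\R^n$ combined with a penalty, which is too close to Euclidean to carry a large $\ell_p^k$. The basis vectors of a copy of $\ell_p^k$ must therefore have mass on disjoint sets of coordinates. At most $n/s$ of these sets have more than $s$ elements. By Lemma~\ref{lem:identity}, the penalty can be chosen so that a fixed family of about $s$ functionals detects every unit vector with mass on a smaller set. Only about $s^{q/2}$ vectors satisfying an upper $\ell_p$ estimate can be detected by so few functionals.

\section{Applications}\label{sec:applications}

We give two consequences of the main theorems, one in geometry and one in prediction.

\subsection{Near equality in Lewis's bound}

Let $k_p(n,\alpha,K)$ be the largest $k$ such that every $\alpha$-extremal $n$-dimensional subspace of $L_p$ has a subspace within distance $K$ of $\ell_p^k$. A $1$-extremal space is known to be isometric to $\ell_p^n$; see Proposition~5.7 in \citet{AFJS1995} and the earlier proofs credited there. Thus $k_p(n,1,K)=n$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the exponent drops as soon as $\alpha<1$.

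\begin{corollary}\label{cor:exponent}
If $1<p<2$, $0<\alpha<1$ and $K\ge200\alpha^{-2/p}$, then
\begin{equation*}
\lim_{n\to\infty}\frac{\ln k_p(n,\alpha,K)}{\ln n}=\frac p{3p-2}.
\end{equation*}
\end{corollary}

\subsection{The hardest signals in semi-online regression}

Suppose that a learner knows signals $x_1,\ldots,x_T$ from the unit ball of $L_p$. At step $t$ the learner predicts $\gamma_t\in\R$ and then observes $y_t\in[-1,1]$. Let $R$ be the minimax value of the regret
\begin{equation*}
\sum_{t=1}^T(y_t-\gamma_t)^2-\inf_{f\in L_p^*,\ \|f\|\le1}\ \sum_{t=1}^T(y_t-f(x_t))^2 .
\end{equation*}
Let $X$ be the span of the signals and $n=\dim X$. The proof of Theorem~1 in \citet{ZCK2010} gives
\begin{equation}\label{eq:regret}
R\le2\sqrt T\,d(X,\ell_2^n)\le2T^{1/p}.
\end{equation}
Disjointly supported unit signals attain this bound asymptotically. The next corollary says how much of their structure is shared by all hard sequences.

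\begin{corollary}\label{cor:regret}
If $R\ge2\alpha T^{1/p}$, then $X$ has a subspace within distance $200\alpha^{-2/p}$ of $\ell_p^k$, where $k\ge c'(p,\alpha)T^\kappa$ and $c'>0$. On the other hand, for every $\varepsilon\in(0,1)$ there are $\delta>0$ and sequences of signals with $R=(2-o(1))T^{1/p}$ whose span has no subspace within distance $T^\delta$ of $\ell_p^k$ for $k\ge T^{\kappa+\varepsilon}$.
\end{corollary}

The short proof is at the end of the Appendix.

\section{Discussion}\label{sec:discussion}

The study of spaces with extremal Euclidean distance began with \citet{MW1978}. They showed that a space at distance of order $\sqrt n$ from $\ell_2^n$ contains good copies of $\ell_1^k$ with $k\to\infty$. In general $k$ has order $\ln n$; see the survey of \citet{LS2026}. Inside $L_1$ it has order $n$ by the theorem of \citet{JS1982}. Copies of $\ell_p^k$ in subspaces of $L_p$ for $p>2$ were studied by \citet{BT1990}, and the area is surveyed by \citet{JS2001}.

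The work closest to ours is that of \citet{STV2003}. Their theorem applies to all extremal spaces of type $p$ and cotype $2$, and it produces a quotient of a subspace. Theorem~\ref{thm:upper} shows that the passage to a quotient cannot be omitted, even inside $L_p$, without losing a fixed power of $n$.

Several of our tools are borrowed. The use of Lewis's scalar product as a kernel for regression comes from \citet{ZCK2010}. Splitting a Kronecker power at a binomial tail into a matrix of low rank and a remainder is familiar from work on matrix rigidity \citep{AW2017,Alman2021}, where the remainder is sparse. A phenomenon related to Lemma~\ref{lem:identity} was found by \citet{Bourgain1992}, who used product spaces to show that the uniform approximation function of $L_p$ is not polynomial. The extraction of disjoint sets from a square function in the proof of Theorem~\ref{thm:upper} is standard \citep[compare][]{Dor1975}. The random family of sets in that proof is a concentrator in the sense of \citet{Pinsker1973}.

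We have determined the exponent of $k_p(n,\alpha,K)$ but not its exact order. We do not know whether $k_p(n,\alpha,K)\le Cn^\kappa$ for fixed $p$, $\alpha<1$ and $K$. It would also be interesting to know whether Theorem~\ref{thm:lower} holds with the same exponent in all $p$-convex and $2$-concave Banach lattices.

\section*{Appendix}

We use the Gaussian concentration inequality \citep[Theorem~5.6]{BLM2013}: if $h$ is Lipschitz with constant $\sigma$ and $g$ is a standard Gaussian vector, then $h(g)>\E h(g)+\sigma t$ with probability at most $e^{-t^2/2}$ for every $t>0$.

\subsection*{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Write $Z(b)=\sum_lb_lu_lg_l$, and let $\mathcal N$ be the set of $b\in k^{-1/p}\mathbb Z^k$ with $\|b\|_p\le2$. A point of the unit ball of $\ell_p^k$ is a convex combination of the vertices of a grid cube containing it, and these vertices lie in $\mathcal N$. So it suffices to bound $\|Z(b)\|_p$ on $\mathcal N$.

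For $b\in\mathcal N$ the integer vector $k^{1/p}b$ has $1$-norm at most $2k$. Hence the number of $b\in\mathcal N$ with exactly $j\ge1$ nonzero coordinates is at most
\begin{equation*}
2^j\binom kj\binom{2k}j\le(2ek/j)^{2j}.
\end{equation*}
Write such a vector as $b=b'+b''$, where $b'\in\mathcal N$ retains the $\lfloor j/2\rfloor$ coordinates of largest modulus, with ties broken by index. The coordinates of $b''$ are at most $2(j/2)^{-1/p}$ in modulus, so $\|b''\|_2\le4j^{-\rho}$.

Condition on the vectors $g_l$ with $b'_l\ne0$. Since $p\le2$, the conditional expectation satisfies
\begin{equation*}
\E\|Z(b)\|_p^p\le\int\Bigl(Z(b')^2+\sum_l(b''_l)^2S(u_l)^2\Bigr)^{p/2}d\mu\le\|Z(b')\|_p^p+\theta^p\|b''\|_p^p .
\end{equation*}
As a function of the remaining $g_l$, the norm $\|Z(b)\|_p$ is Lipschitz with constant $\sigma\|b''\|_2\le4\sigma j^{-\rho}$. Apply concentration with $t^2=8j\ln(2ek/j)$. Outside an event of probability $(2ek/j)^{-4j}$ we obtain
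\begin{equation}\label{eq:chain}
\|Z(b)\|_p\le\bigl(\|Z(b')\|_p^p+\theta^p\|b''\|_p^p\bigr)^{1/p}+\Delta_j,\qquad\Delta_j=12\sigma j^{1/q}\sqrt{\ln(2ek/j)}.
\end{equation}
The probability that \eqref{eq:chain} fails for some nonzero $b\in\mathcal N$ is at most $\sum_{j\ge1}(2e)^{-2j}<1/10$.

Assume that it holds for all of them. If $\|Z(b')\|_p\le\theta\|b'\|_p+\Delta$, then the triangle inequality in $\ell_p^2$ and \eqref{eq:chain} give $\|Z(b)\|_p\le\theta\|b\|_p+\Delta+\Delta_j$. By induction on $j$,
\begin{equation*}
\|Z(b)\|_p\le\theta\|b\|_p+\Delta_j+\Delta_{\lfloor j/2\rfloor}+\cdots+\Delta_1.
\end{equation*}
Finally, $\sqrt{\ln(2ek/j)}\le C(k/j)^{1/(2q)}$ with $C=C(p)$. Thus $\Delta_j\le12C\sigma(jk)^{1/(2q)}$, and a geometric series bounds the sum of the $\Delta$'s by $C_p\sigma k^{1/q}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume that $n$ is large in terms of $p$ and $\alpha$. For the remaining $n$ we take a one-dimensional $F$ and decrease $c$. In Algorithm~\ref{alg:copy} we have $m\ge c_1n^\kappa$ with $c_1=c_0/4$. Choose $0<c_2\le c_1/2$ so small that
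\begin{equation}\label{eq:c2}
2(4c_2/c_1)^{1/p}+C_pc_2^{1/q}/\beta\le\beta/8 .
\end{equation}

We first check that Step 3 is possible. Put $\omega_{lr}=\|S(u_l)\one_{B_r}\|_p^p$. By Lemma~\ref{lem:ridge}, $\sum_r\omega_{lr}\le1$ for each $l$. For a uniformly random set $J\subset[m]$ of size $2k$, the expectation of $\sum_{l,r\in J,\,l\ne r}\omega_{lr}$ is at most $(2k/m)^2m=4k^2/m$. Fix a set $J$ for which the sum does not exceed this value. At least $k$ indices $l\in J$ satisfy $\sum_{r\in J\setminus\{l\}}\omega_{lr}\le4k/m$. Any $k$ of them satisfy \eqref{eq:select}.

Put $\sigma=1/(\beta\sqrt s)$. Since $(1-\kappa)/2=\kappa/q$, we have $\sigma k^{1/q}\le c_2^{1/q}/\beta$. Define operators from $\ell_p^k$ to $L_p$ by
\begin{equation*}
Zb=\sum_lb_lz_l,\qquad Z_0b=\sum_lb_lz_l\one_{B\setminus B_l}.
\end{equation*}
Apply Lemma~\ref{lem:gauss} to the operators $u_l$ with $\theta=1$, and to the operators $\one_{B\setminus B_l}u_l$ with $\theta=(4k/m)^{1/p}$. By \eqref{eq:c2}, with probability at least $4/5$,
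\begin{equation*}
\|Z\|\le3,\qquad\|Z_0\|\le\beta/8.
\end{equation*}
By Lemma~\ref{lem:ridge} and concentration, $\|z_l\one_{B_l}\|_p\ge\beta/4$ for all $l$, except with probability at most $k\exp(-\beta^4s/288)$. This tends to zero as $n$ grows. So all these inequalities hold together with probability at least $3/4$. Fix such an outcome.

Let $h_l$ be a unit functional supported on $B_l$ with $h_l(z_l)=\|z_l\one_{B_l}\|_p$. The sets $B_l$ are disjoint, so $\Gamma x=(h_l(x))_{l\le k}$ defines a contraction $\Gamma:L_p\to\ell_p^k$. The operator $\Gamma Z$ is the sum of $\Gamma Z_0$ and a diagonal operator with entries at least $\beta/4$. Therefore
\begin{equation*}
\frac\beta8\|b\|_p\le\|\Gamma Zb\|_p\le\|Zb\|_p\le3\|b\|_p .
\end{equation*}
The range $F$ of $Z$ lies in $X$, and $Z(\Gamma Z)^{-1}\Gamma$ is a projection of $L_p$ onto $F$. Its norm and the distance $d(F,\ell_p^k)$ are both at most $24/\beta\le200\alpha^{-2/p}$.
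\end{proof}

\subsection*{Proof of Lemma~\ref{lem:identity}}

The classes $\M(\Lambda)$ contain the all-ones matrices and have three closure properties.
\begin{enumerate}[(a)]
\item If $M_r\in\M(\Lambda)$ and $\sum_r|c_r|\le1$, then $\sum_rc_rM_r\in\M(\Lambda)$. Take the disjoint union of the probability spaces with weights $|c_r|$, and multiply the variables $\psi_i$ on the $r$-th space by $\sign c_r$. Put any remaining weight on a point where all variables vanish.
\item The entrywise product of matrices from $\M(\Lambda)$ and $\M(\Lambda')$ lies in $\M(\Lambda\Lambda')$. Take the product of the probability spaces.
\item If $M\in\M(\Lambda)$ is square and $h$ is a map into its index set, then the \emph{pullback} $(M_{h(i)h(j)})_{i,j}$ lies in $\M(\Lambda)$.
\end{enumerate}
Note also that a pullback does not increase the rank.

\begin{proof}
\textbf{A gain by a constant factor.}
Let $\xi_0$ take the values $4$ and $-1$ with probabilities in the ratio $1:2^p$. Put $\xi=\xi_0/\|\xi_0\|_p$ and $\psi=\sign(\xi)|\xi|^{p-1}$. Then $\|\xi\|_p=\|\psi\|_q=\E\psi\xi=1$ and $|\xi|\le4$. Since $4^{p-1}<2^p<4$, we have $\E\xi>0>\E\psi$. Put $v=-\E\psi\cdot\E\xi>0$.

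For any $D$, take $D$ independent copies $(\psi_i,\xi_i)$ of the pair $(\psi,\xi)$. They define a $D\times D$ matrix $G\in\M(4)$ with $1$ on the diagonal and $-v$ elsewhere. With $\tau=v/(1+v)$ we get
\begin{equation}\label{eq:base}
\one\{i=j\}=\tau+(1-\tau)G_{ij},\qquad i,j\in[D].
\end{equation}
The number $\tau\in(0,1)$ depends only on $p$.

\textbf{Lowering the rank.}
Fix $\eta$. Call $\theta\in(0,1]$ \emph{attainable} if there is $\delta>0$ such that, for all large $n$, we can write $I_n=L+n^{-\delta}M$ with $\rank L\le n^\theta$ and $M\in\M(n^\eta)$. The value $1$ is attainable with $M=0$. We show that if $\theta$ is attainable, then so is $(1-\tau/4)\theta$. The lemma follows after finitely many such steps.

Let $\theta$ be attainable with exponent $\delta$. Fix an integer $D$ so large that
\begin{equation}\label{eq:D}
D^{\eta/2}\ge4,\qquad D^{\delta/2}\ge3e,\qquad D^{\tau\theta/8}\ge2.
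\end{equation}
Let $n$ be large and put $m=\lceil\log_Dn\rceil$, so that $n\le D^m<Dn$. Identify $[n]$ with a subset of $[D]^m$. For $S\subset[m]$ define $n\times n$ matrices by
\begin{equation*}
G^S_{ij}=\prod_{r\in S}G_{i_rj_r},\qquad I^S_{ij}=\prod_{r\in S}\one\{i_r=j_r\}.
\end{equation*}
We have $4^m\le(Dn)^{\eta/2}\le n^\eta$, so $G^S\in\M(n^\eta)$ by (b) and (c). Multiplying \eqref{eq:base} over the $m$ coordinates gives
\begin{equation}\label{eq:expand}
I_n=\sum_{S\subset[m]}\tau^{m-|S|}(1-\tau)^{|S|}G^S .
\end{equation}

Put $t=1-\tau/2\in(1/2,1)$. By Hoeffding's inequality, the coefficients of the terms with $|S|>tm$ add up to at most $e^{-\tau^2m/2}$. In each of the other terms we use \eqref{eq:base} again, in the form
\begin{equation*}
(1-\tau)^{|S|}G^S=\sum_{T\subset S}(-\tau)^{|S|-|T|}I^T .
\end{equation*}
There are $3^m$ pairs $T\subset S\subset[m]$. Hence the terms of \eqref{eq:expand} with $|S|\le tm$ add up to $\sum_{|T|\le tm}c_TI^T$, where $\sum_T|c_T|\le3^m$.

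Let $n'=\lceil D^{tm}\rceil$. This number tends to infinity with $n$, and $n'\le2(Dn)^t\le n$ for large $n$. Each $I^T$ with $|T|\le tm$ is a pullback of $I_{n'}$. Since $\theta$ is attainable,
\begin{equation*}
I^T=L_T+(n')^{-\delta}M_T,\qquad\rank L_T\le(n')^\theta,\qquad M_T\in\M(n^\eta).
\end{equation*}
Put $L=\sum_Tc_TL_T$. By \eqref{eq:D}, for large $n$,
\begin{equation*}
\rank L\le2^m(n')^\theta\le2(Dn)^{(1-3\tau/8)\theta}\le n^{(1-\tau/4)\theta}.
\end{equation*}
The difference $I_n-L$ is a linear combination of matrices from $\M(n^\eta)$. The moduli of its coefficients add up to at most
\begin{equation*}
e^{-\tau^2m/2}+3^mD^{-\delta m/2}\le2e^{-\tau^2m/2}\le n^{-\delta'},\qquad\delta'=\frac{\tau^2}{4\ln D},
\end{equation*}
for large $n$. By (a), the value $(1-\tau/4)\theta$ is attainable.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $\eta=\varepsilon\rho/(4q)$ and take $\delta_0$ from Lemma~\ref{lem:identity}. Put
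\begin{equation*}
\zeta=\min\{\eta,\delta_0/4\},\qquad\delta=\rho\zeta/2,\qquad s=\lceil n^{1-\kappa}\rceil .
\end{equation*}
Note that $4\delta\le\zeta\le\eta\le\varepsilon$. Throughout, $n$ is large in terms of $p$ and $\varepsilon$.

\textbf{A seminorm from the decomposition.}
Write $I_n=L+n^{-\delta_0}M$ as in Lemma~\ref{lem:identity}, with $M_{ij}=\E\psi_i\xi_j$. For $x\in\R^n$ let $Ux=\sum_jx(j)\xi_j$. H\"older's inequality gives $\|Mx\|_\infty\le\|Ux\|_p$. In particular, the entries of $L$ are at most $2$ in modulus.

By the theorem of \citet{John1948}, every $r$-dimensional normed space is within distance $\sqrt r$ of $\ell_2^r$. Apply this to the range of $L$ with the maximum norm. We obtain $r\le n^\eta$ and a linear map $V:\R^n\to\R^r$ with $\|Vx\|_2\le\frac12\|Lx\|_\infty\le n^{\eta/2}\|Vx\|_2$. Then $\|Ve_j\|_2\le1$ and
\begin{equation}\label{eq:detect}
\|x\|_\infty\le n^{-\delta_0}\|Ux\|_p+2n^{\eta/2}\|Vx\|_2 .
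\end{equation}
Define a Euclidean seminorm $H$ and a seminorm $\Phi_0$ by
\begin{equation*}
H(x)^2=n^{-2\eta}\|Ux\|_2^2+\|Vx\|_2^2,\qquad\Phi_0(x)^p=\|Ux\|_p^p+H(x)^p.
\end{equation*}
The norms of $Ux$ are taken on a probability space, and $|\xi_j|\le n^\eta$. Hence
\begin{equation}\label{eq:phi0}
\Phi_0(e_j)^p\le3,\qquad H\le\Phi_0\le2n^\eta H .
\end{equation}

\textbf{A family of sets.}
Let $\ell=\lceil\log_2(8n^2)\rceil$. There are sets $A_1,\ldots,A_{2s}\subset[n]$ with two properties:
\begin{itemize}
\item every $j\in[n]$ lies in at most $\ell$ of them;
\item for every $B\subset[n]$ with $|B|\le s$ there is an injection $\pi:B\to[2s]$ with $j\in A_{\pi(j)}$ for all $j\in B$.
\end{itemize}
Indeed, give each $j$ a list of $\ell$ independent uniform labels from $[2s]$, and let $A_i$ consist of the points with label $i$. By Hall's theorem, the second property can fail only if some $h\le s$ points have all their labels in a set of size $h$. The probability of this is at most $\sum_{h\ge1}n^h(2s)^h2^{-\ell h}\le\sum_{h\ge1}4^{-h}<1$.

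Write $x^{(i)}=x\one_{A_i}$. The second property implies that
\begin{equation}\label{eq:hall}
\|x\one_B\|_p^p\le\sum_{i=1}^{2s}\|x^{(i)}\|_\infty^p\qquad\text{whenever }|B|\le s.
\end{equation}

\textbf{The space.}
Let $X$ be $\R^n$ with the norm
\begin{equation*}
\|x\|_X^p=\|x\|_p^p+n^{-2\delta p}\,\Phi(x)^p,\qquad\text{where }\Phi(x)^p=\sum_{i=1}^{2s}\Phi_0(x^{(i)})^p .
\end{equation*}
Euclidean spaces embed isometrically in $L_p$ by means of Gaussian variables. Thus $X$ is a subspace of a finite $\ell_p$-sum of subspaces of $L_p$, and so it embeds isometrically in $L_p$.

Clearly $\|x\|_X\ge\|x\|_p$. By \eqref{eq:phi0}, $\|e_j\|_X\le1+3\ell n^{-2\delta}\le1+n^{-\delta}$. Let $|\cdot|$ be a Euclidean norm with $\|x\|_X\le|x|\le d\|x\|_X$, and let $r_1,r_2,\ldots$ be independent random signs. Then
\begin{equation*}
n^{2/p}\le\E\Bigl|\sum_jr_je_j\Bigr|^2=\sum_j|e_j|^2\le nd^2(1+n^{-\delta})^2 .
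\end{equation*}
Hence $d\ge(1-n^{-\delta})n^\rho$, which proves (i).

To prove (ii), suppose that $k\ge n^{\kappa+\varepsilon}$ and that $z_1,\ldots,z_k\in X$ satisfy
\begin{equation}\label{eq:copy}
n^{-\delta}\|b\|_p\le\Bigl\|\sum_lb_lz_l\Bigr\|_X\le\|b\|_p\qquad\text{for all }b\in\R^k.
\end{equation}
In particular, $\|z_l\|_p\le1$ and $\Phi(z_l)\le n^{2\delta}$. We reach a contradiction in four steps.

\textbf{Step 1: The penalty does not carry the copy.}
Put $z=\sum_lr_lz_l$. By \eqref{eq:phi0}, Jensen's inequality and H\"older's inequality,
\begin{align*}
\E\,\Phi(z)^p&\le(2n^\eta)^p\sum_{i=1}^{2s}\Bigl(\sum_lH(z_l^{(i)})^2\Bigr)^{p/2}\\
&\le(2n^\eta)^p(2s)^{1-p/2}\Bigl(\sum_l\sum_iH(z_l^{(i)})^2\Bigr)^{p/2}.
\end{align*}
For each $l$ we have $\sum_iH(z_l^{(i)})^2\le\Phi(z_l)^2\le n^{4\delta}$. Since $\kappa>1/2$, we also have $2s/k\le n^{-\varepsilon}$. Using $\varepsilon\rho\ge3\eta$ and $\delta\le\eta$, we get
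\begin{equation*}
n^{-2\delta p}\,\E\,\Phi(z)^p\le k\bigl(2n^\eta(2s/k)^\rho\bigr)^p\le k(2n^{-2\eta})^p\le\tfrac12kn^{-\delta p}.
\end{equation*}
By \eqref{eq:copy}, $\|z\|_X^p\ge kn^{-\delta p}$ for all signs. Therefore $\E\|z\|_p^p\ge\frac12kn^{-\delta p}$.

\textbf{Step 2: Many vectors have mass on small sets.}
Let $m_j=\max_l|z_l(j)|$. We have $\sum_lz_l(j)^2\le m_j^{2-p}\sum_l|z_l(j)|^p$. H\"older's inequality with exponents $2/p$ and $2/(2-p)$ gives
\begin{equation*}
\tfrac12kn^{-\delta p}\le\E\|z\|_p^p\le\sum_j\Bigl(\sum_lz_l(j)^2\Bigr)^{p/2}\le k^{p/2}\Bigl(\sum_jm_j^p\Bigr)^{1-p/2}.
\end{equation*}
Since $\delta/\rho=\zeta/2$, it follows that
\begin{equation*}
\sum_jm_j^p\ge2^{-2/(2-p)}kn^{-\delta/\rho}\ge2kn^{-\zeta}.
\end{equation*}
Partition $[n]$ into sets $B_1,\ldots,B_k$, possibly empty, so that $|z_l(j)|=m_j$ for $j\in B_l$. Then $\sum_l\|z_l\one_{B_l}\|_p^p=\sum_jm_j^p$, and each term on the left is at most $1$. The number of sets with $|B_l|>s$ is at most $n/s\le n^\kappa\le kn^{-\zeta}$. Hence
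\begin{equation}\label{eq:small}
\frac1k\sum_{l:\,|B_l|\le s}\|z_l\one_{B_l}\|_p^p\ge n^{-\zeta}.
\end{equation}

\textbf{Step 3: A seminorm of low rank detects these vectors.}
Define
\begin{equation*}
Q(x)=\Bigl(\sum_{i=1}^{2s}\|Vx^{(i)}\|_2^p\Bigr)^{1/p},\qquad\overline Q=\Bigl(\frac1k\sum_{l=1}^kQ(z_l)^2\Bigr)^{1/2}.
\end{equation*}
The kernel of $Q$ has codimension at most $2sn^\eta$, and $Q\le\Phi\le n^{2\delta}\|\cdot\|_X$. If $|B_l|\le s$, then \eqref{eq:hall}, \eqref{eq:detect} and Minkowski's inequality give
\begin{equation*}
\|z_l\one_{B_l}\|_p\le n^{-\delta_0}\Phi(z_l)+2n^{\eta/2}Q(z_l)\le n^{-3\zeta}+2n^{\eta/2}Q(z_l).
\end{equation*}
Substitute this into \eqref{eq:small} and use Minkowski's inequality again. The mean of order $p$ does not exceed the mean of order $2$, so
\begin{equation*}
n^{-\zeta}\le n^{-\zeta/p}\le n^{-3\zeta}+2n^{\eta/2}\,\overline Q .
\end{equation*}
Since $\zeta\le\eta$, this yields
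\begin{equation}\label{eq:Qlower}
\overline Q\ge n^{-2\eta}.
\end{equation}

\textbf{Step 4: The upper estimate forbids this.}
Let $Zb=\sum_lb_lz_l$. Let $\Pi$ be the orthogonal projection of $\R^k$ onto the orthogonal complement of $\{b:Q(Zb)=0\}$. Its rank is at most $2sn^\eta$. By \eqref{eq:copy},
\begin{equation*}
Q(z_l)=Q(Z\Pi e_l)\le n^{2\delta}\|\Pi e_l\|_p\le n^{2\delta}k^\rho\|\Pi e_l\|_2 .
\end{equation*}
We have $\sum_l\|\Pi e_l\|_2^2=\rank\Pi$, $2\rho-1=-2/q$ and $s\le2n^{2\kappa/q}$. Therefore
\begin{equation*}
\overline Q^{\,2}\le2s\,n^{\eta+4\delta}k^{-2/q}\le4n^{2\eta-2\varepsilon/q}\le4n^{-6\eta},
\end{equation*}
where the last inequality uses $\varepsilon/q\ge4\eta$. For large $n$ this contradicts \eqref{eq:Qlower}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
If $R\ge2\alpha T^{1/p}$, then \eqref{eq:regret} gives $d(X,\ell_2^n)\ge\alpha T^\rho$. As $n\le T$, the space $X$ is $\alpha$-extremal. Lewis's bound gives $n\ge\alpha^{1/\rho}T$. The first statement now follows from Theorem~\ref{thm:lower}.

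For the second statement take the space of Theorem~\ref{thm:upper} with $n=T$, and put $x_t=e_t/(1+T^{-\delta})$. Against any learner choose $y_t\in\{-1,1\}$ with $y_t\gamma_t\le0$. The learner's loss is then at least $T$. By part (i) of that theorem, the functional
\begin{equation*}
f\Bigl(\sum_tb_te_t\Bigr)=T^{-1/q}\sum_ty_tb_t
\end{equation*}
has norm at most $1$ on $X$. It extends to $L_p$ with the same norm. Its loss is $T(1-h)^2$, where $h=T^{-1/q}/(1+T^{-\delta})$. Thus $R\ge T(2h-h^2)=(2-o(1))T^{1/p}$. The reverse inequality is \eqref{eq:regret}, and the statement about the span is part (ii) of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
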